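# Sharp Universal Rates for Polynomial Functionals in the Convolution Model with Schwartz Errors

Claude

*Autonomous unpublished manuscript*

We observe $Y_k=X_k+\varepsilon_k$, $k=1,\dots,n$, where the $X_k$ have an unknown density $g$ and the errors have a known density $f_\varepsilon$. For Gaussian errors, Matias and Taupin showed that $\Gamma_f(y)=\int f(x)g(x)f_\varepsilon(y-x)\,dx$ has pointwise minimax rate $n^{-1/2+o(1)}$ when $f$ is polynomial or trigonometric. We determine how much of this remains true when $f_\varepsilon$ is an arbitrary Schwartz density.

Let $f$ be a polynomial of degree $\ell\ge1$, and let $g$ have a bounded moment of order $r\ge0$. Then the pointwise minimax risk is at most $n^{-(r+1)/(2r+2\ell)+o(1)}$. If $r\ge2\ell$ and $2\le p\le\infty$, the $\mathbb L_p(\mathbb R)$-risk is at most $n^{-1/2+(\ell-1+1/p)/(2r+2)+o(1)}$. A single error law attains all these exponents. It is the sum of a Gaussian variable and an arbitrarily small bounded variable, and its characteristic function has no real zero. For this law, no nonconstant trigonometric polynomial has a polynomial pointwise rate, and no nonpolynomial $f$ of polynomial growth has a polynomial $\mathbb L_p(\mathbb R)$-rate.

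Key words: convolution model, linear functionals, minimax risk, posterior moments, zeros of characteristic functions.

2020 Mathematics Subject Classification: 62G05, 62G20, 62C20.

## 1. Introduction

We work in the model
$$Y_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,$$
in which all the variables $X_k$, $\varepsilon_k$ are independent. The $X_k$ have an unknown density $g$, the $\varepsilon_k$ have a known density $f_\varepsilon$, and the observations have density $h=g*f_\varepsilon$. Given a real function $f$, the target is
$$\Gamma_f(y)=\int f(x)g(x)f_\varepsilon(y-x)\,dx .$$
Since $\mathbb E(f(X)\mid Y=y)=\Gamma_f(y)/h(y)$, this functional appears in errors-in-variables regression [15] and in empirical Bayes estimation.

Matias and Taupin [9] treat Gaussian errors. They use two identities: $\Gamma_f$ is a combination of derivatives of $h$ when $f$ is polynomial, and of complex translates of $h$ when $f$ is trigonometric. Both identities are special to the Gaussian law. We ask how far the resulting rates extend to other smooth, light-tailed errors. The two families of functions turn out to behave very differently.

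**The errors.** Write $F^\star(t)=\int e^{itx}F(x)\,dx$ and $v=f_\varepsilon^\star$. We use two conditions.

**[E1]** The density $f_\varepsilon$ belongs to the Schwartz space $\mathcal S$.

**[E2]** For some $c>0$, $v$ is holomorphic in $|\operatorname{Im}z|<c$ and satisfies $|v(z)|\le c^{-1}e^{-c|\operatorname{Re}z|}$ there.

Condition [E2] implies [E1]. A Gaussian variable plus an independent variable $U$ satisfies [E1] if $U$ has all moments, and [E2] if $|U|$ has an exponential moment. Neither condition bounds $|v|$ from below. Under [E1], $v$ may even have compact support, in which case $g$ is not identifiable.

**The estimator.** Put $\delta=n^{-1/2}$, $\widehat\varphi_n(t)=n^{-1}\sum_ke^{itY_k}$ and $\psi_y(z)=f(y-z)f_\varepsilon(z)$, so that $\Gamma_f(y)=(g*\psi_y)(y)$. When nothing is known about $g$ we use
$$\widehat\Gamma_{f,n}(y_0)=\frac1{2\pi}\int_{|v|\ge\delta}e^{-ity_0}\,\psi_{y_0}^\star(t)\,\frac{\widehat\varphi_n(t)}{v(t)}\,dt. \tag{1}$$
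Thresholds of this kind are familiar in deconvolution; see Neumann [11]. Under a moment bound on $g$, the estimator is modified near the zeros of $v$ (Section 4).

**Minimax risks.** Let $\mathcal G_0$ be the set of all densities. For $r>0$ and a fixed $M>0$, let $\mathcal G_r$ be the set of densities with $\int|x|^rg\le M$. Define
$$R_n(f,y_0;r)=\inf_{T_n}\sup_{g\in\mathcal G_r}\mathbb E^{1/2}[T_n-\Gamma_f(y_0)]^2,\qquad R_{n,p}(f;r)=\inf_{T_n}\sup_{g\in\mathcal G_r}\mathbb E\|T_n-\Gamma_f\|_p ,$$
where $T_n$ ranges over all estimators. A risk has a *polynomial rate* if it is $O(n^{-\sigma})$ for some $\sigma>0$.

**Previous results.** For Gaussian errors, the pointwise rate for a polynomial of degree $\ell$ is $(\log n)^{(2\ell+1)/4}/\sqrt n$. For a trigonometric polynomial of degree $\ell$ it is $e^{\ell\sqrt{\log n}}/\sqrt n$, up to a power of $\log n$. The upper bounds are due to Taupin [15] and the lower bounds to Matias and Taupin [9]. The latter also bound the $\mathbb L_p(\mathbb R)$-risks, $2\le p\le\infty$, by $n^{-1/2+o(1)}$, using moments of order $p\ell$ in the polynomial case. Recent work on the related empirical Bayes regret includes Kang, Polyanskiy and Teh [7], for Gaussian and Poisson observations, and Liu [8], for Gaussian errors under tail constraints.

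For other errors, Pensky [12] considered $f(x)=x$. Raphan and Simoncelli [14] and Torres [16] study identities that express posterior expectations through $h$. Rates for general linear functionals of $g$ were obtained by Butucea and Comte [2] and Pensky [13]. Their theorems concern smoothness classes and assume two-sided bounds on $|v|$, which exclude zeros and near-zeros. Donoho and Liu [4] reduced linear functionals on convex classes to a Hellinger modulus, which has to be computed in each model.

Zeros of $v$ have been studied for the estimation of $g$ itself by Hall and Meister [6], Meister [10], Belomestny and Goldenshluger [1], and Goldenshluger and Kim [5]. In these papers the zeros have a prescribed structure, and the rates depend on their multiplicity and on the tails of $g$. We borrow two ideas from this literature. One is to approximate $g^\star$ by a polynomial across a zero [10]. The other is to perturb $g$ by a wide wave packet whose frequency is a zero of $v$ [5, 6].

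**Results.** For $\ell\ge1$ put
$$\alpha(\ell,r)=\frac{r+1}{2(r+\ell)},\qquad \alpha_p(\ell,r)=\frac12-\frac{\ell-1+1/p}{2(r+1)} .$$

First, for unrestricted $g$, we compute the pointwise minimax risk up to a factor $n^{o(1)}$ whenever $f_\varepsilon$ and $\psi_{y_0}$ are Schwartz functions (Theorem 3.1).

Secondly, for every error density satisfying [E1] and every polynomial $f$ of degree $\ell$, the pointwise risk is at most $n^{-\alpha(\ell,r)+o(1)}$. If $r\ge2\ell$ and $p\ge2$, the $\mathbb L_p(\mathbb R)$-risk is at most $n^{-\alpha_p(\ell,r)+o(1)}$ (Theorems 3.2 and 4.1). In particular, with no assumption on $g$, the numerator of the posterior mean always has a nearly parametric pointwise rate, and that of the $\ell$th posterior moment has rate $n^{-1/(2\ell)+o(1)}$ or better.

Thirdly, one small perturbation of the Gaussian law attains all these exponents (Theorem 5.1). For the same law, polynomials are the only functions of polynomial growth that can have a polynomial $\mathbb L_p(\mathbb R)$-rate, and nonconstant trigonometric polynomials have no polynomial rate at any point (Theorem 5.2).

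To our knowledge these universal exponents are new. We do not determine the exact size of the factors $n^{o(1)}$.

Section 2 collects properties of the functionals. Sections 3 to 5 state the results, Sections 6 and 7 prove them, and Section 8 proves the technical lemmas. Throughout, $n$ is large. The constants $c,C>0$ may depend on fixed objects such as $f$, $f_\varepsilon$, $y_0$, $r$, $M$ and $p$, but not on $n$ or $g$.

## 2. Some Properties of the Functionals

For integers $q,k\ge0$ put $H_{q,k}=(x^qg)*(x^kf_\varepsilon)$. The next lemma follows from Taylor's formula for $f(y-z)$ and the definition of $\psi_y$.

**Lemma 2.1.** *Assume* [E1]. *If $f(x)=\sum_{q=0}^\ell\beta_qx^q$, then*
$$\Gamma_f(y)=\sum_{k=0}^\ell\frac{(-1)^kf^{(k)}(y)}{k!}H_{0,k}(y)=\sum_{q=0}^\ell\beta_qH_{q,0}(y), \tag{2}$$
$$\psi_y^\star(t)=\sum_{k=0}^\ell\frac{i^kf^{(k)}(y)}{k!}\,v^{(k)}(t). \tag{3}$$
*If $f(x)=\sum_{|k|\le\ell}\beta_ke^{ikx}$, then*
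$$\psi_y^\star(t)=\sum_{|k|\le\ell}\beta_ke^{iky}v(t-k). \tag{4}$$

These formulae explain the difference between the two families. At a zero of $v$ of order $m$, the ratio $v(t-k)/v(t)$ can have a pole of order $m$. The ratio $v^{(k)}/v$ has a pole of order at most $k$, however large $m$ is. The following lemma makes this quantitative for all Schwartz functions, including those with flat or clustered zeros. It is related to the lemma of Colombini, Jannelli and Spagnolo [3] on roots of smooth functions.

**Lemma 2.2.** *Let $F\in\mathcal S$ be complex-valued and let $K\ge1$. There are integers $B_n=n^{o(1)}$ and sets $Z_n\subset\mathbb R$, containing $0$ and having at most $B_n$ points, such that, with $d(t)=\min\{1,\operatorname{dist}(t,Z_n)\}$,*
$$|F^{(k)}(t)|\le\frac1{n(1+t^2)}\qquad\text{for }|t|\ge B_n,\ 0\le k\le K, \tag{5}$$
$$|F^{(k)}(t)|\le\Big(\frac{B_n}{d(t)}\Big)^k\Big(|F(t)|+\frac1n\Big)\qquad\text{for }t\notin Z_n,\ 1\le k\le K. \tag{6}$$
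*If $F$ has the property required of $v$ in* [E2], *one may take $B_n=O(\log^2n)$.*

Inequalities (5) and (6) persist when $B_n$ and $Z_n$ are enlarged. One pair $(B_n,Z_n)$ can therefore serve for two functions.

## 3. Pointwise Estimation: Upper and Lower Bounds

We begin with unrestricted $g$. The integral below is the natural risk bound for estimator (1). The theorem says that no estimator improves on it by a power of $n$.

**Theorem 3.1.** *Assume* [E1], *and suppose that $\psi_{y_0}$ is a nonzero element of $\mathcal S$. Put*
$$\Delta_n=\int|\psi_{y_0}^\star(t)|\,\min\Big\{1,\frac1{\sqrt n\,|v(t)|}\Big\}\,dt .$$
*Then*
$$n^{-o(1)}\Delta_n\le R_n(f,y_0;0)\le\frac{\Delta_n}{2\pi},$$
*and estimator* (1) *satisfies the upper bound. If* [E2] *holds and $f$ is a polynomial or a trigonometric polynomial, the factor $n^{-o(1)}$ may be replaced by $c(\log n)^{-5}$.*

**Remark 1.** Some loss in the lower bound is unavoidable. For Gaussian errors and a polynomial of degree $\ell$, $\Delta_n$ has order $(\log n)^{(\ell+1)/2}/\sqrt n$. This exceeds the rate in [9] by $(\log n)^{1/4}$.

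For polynomials there is an exponent that is valid for all error densities at once.

**Theorem 3.2.** *Assume* [E1]. *Let $f$ be a polynomial of degree $\ell\ge1$, let $r\ge0$ and let $y_0\in\mathbb R$. Then*
$$R_n(f,y_0;r)\le n^{-\alpha(\ell,r)+o(1)} .$$
*Under* [E2] *the factor $n^{o(1)}$ may be replaced by a power of $\log n$.*

**Remark 2.** For $r=0$ a simple law already attains this exponent. Let $\varepsilon$ be a Gaussian variable plus $\ell$ independent uniform variables on $[-b,b]$. Then $v$ has a zero of order $\ell$ at $t_0=\pi/b$, and $\psi_{y_0}^\star(t_0)\ne0$ by (3). Inequality (10) below, with $\rho=n^{-1/(2\ell)}$, gives $R_n(f,y_0;0)\ge cn^{-1/(2\ell)}$.

## 4. Upper Bounds for the $\mathbb L_p(\mathbb R)$-Risk

By (2) it suffices to estimate $H_{q,k}$. Fix $q,k\ge0$ and $r\ge2q$, and write $u=g^\star$. Then $H_{q,k}^\star=i^{-q-k}u^{(q)}v^{(k)}$. Put
$$\kappa=\max(k,1),\qquad K=\max(q,\kappa),\qquad\rho=\delta^{1/(r+\kappa)},$$
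$$\Omega(t)=\max\Big\{1,\ \max_{1\le j\le K}\Big(\frac{|v^{(j)}(t)|}{|v(t)|+\delta}\Big)^{1/j}\Big\}.$$
Partition $\mathbb R$ into intervals of length $\rho$, called cells. A cell is *regular* if $\Omega\le1/\rho$ throughout it, and *singular* otherwise. Write $\|F\|_I=\sup_I|F|$. We estimate $u^{(q)}$ as follows.

- On a regular cell, $\widehat u_q(t)=(\widehat\varphi_n/v)^{(q)}(t)$ if $|v(t)|\ge\delta$, and $\widehat u_q(t)=0$ otherwise.
- On a singular cell $I$ with $\|v\|_I<\delta$, $\widehat u_q=0$.
- On a singular cell $I$ with $\|v\|_I\ge\delta$, $\widehat u_q=\widehat P^{(q)}$, where $\widehat P$ minimizes $\int_I|\widehat\varphi_n-vP|^2$ over complex polynomials $P$ of degree at most $\lfloor r\rfloor$.

Let $\widehat H_{q,k}$ be the real part of the inverse Fourier transform of $i^{-q-k}\widehat u_qv^{(k)}$. This estimator is linear in the empirical measure and does not depend on $p$ or $M$.

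**Proposition 4.1.** *Assume* [E1] *and $r\ge2q$. Let $B_n$ be given by Lemma* 2.2 *for $v$ and $K$. For $2\le p\le\infty$,*
$$\sup_{g\in\mathcal G_r}\mathbb E^{1/2}\|\widehat H_{q,k}-H_{q,k}\|_p^2\le CB_n^{q+k+1}(\log n)\,\delta\,\max\{1,\rho^{1-1/p-q-k}\}.$$

**Theorem 4.1.** *Assume* [E1]. *Let $f$ be a polynomial of degree $\ell\ge1$, let $r\ge2\ell$ and let $2\le p\le\infty$. Then*
$$R_{n,p}(f;r)\le n^{-\alpha_p(\ell,r)+o(1)} .$$
*Under* [E2] *the factor $n^{o(1)}$ may be replaced by a power of $\log n$.*

**Remark 3.** For Gaussian errors $\Omega(t)\le C(1+|t|)$, so every cell that meets $[-B_n-1,B_n+1]$ is regular. Steps 1 and 3 of Section 7.1 then give $R_{n,p}(f;2\ell)\le(\log n)^C/\sqrt n$ for all $2\le p\le\infty$. Up to a power of $\log n$, moments of order $2\ell$ can thus replace those of order $p\ell$ in [9, Corollary 4.1 and Remark 4].

## 5. Lower Bounds

**5.1. A nearly Gaussian error law.** We construct a characteristic function that almost vanishes, to every prescribed order, along a sequence of frequencies $t_j$.

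Fix $0<\eta\le1$. For $j\ge1$ let $m_j-1$ be the exponent of $2$ in $j$. Then $m_j\le1+\log_2j$, and each set $J_m=\{j:m_j=m\}$ is an infinite arithmetic progression. Choose $A\ge20$ such that $\pi\sum_jm_j/(Aj^3)\le\eta/2$.

**Lemma 5.1.** *There are numbers $t_j\in[Aj^3,2Aj^3]$ such that, for $k\ne j$, the distance from $t_j$ to the odd multiples of $t_k$ is at least $\min(j,k)$.*

Put
$$a_j=\pi/t_j,\qquad L_j=\exp(j^7),\qquad\lambda_j=\exp(-a_j/L_j).$$
Let $G$ be standard Gaussian and let the $\chi_{j,k}$ be Bernoulli variables with mean $\lambda_j/(1+\lambda_j)$, all independent. Define
$$U_j=a_j(\chi_{j,1}-\chi_{j,2}-\dots-\chi_{j,m_j}),\qquad U=\sum_{j\ge1}(U_j-\mathbb EU_j),\qquad\varepsilon=G+U. \tag{7}$$

We have $|U|\le\sum_jm_ja_j\le\eta/2$, so [E2] holds. The characteristic function of $U_j$ is $b_j(t)b_j(-t)^{m_j-1}$, where
$$b_j(t)=\frac{1+\lambda_je^{ia_jt}}{1+\lambda_j},\qquad|b_j(t)|^2=\cos^2\frac{\pi t}{2t_j}+\Big(\frac{1-\lambda_j}{1+\lambda_j}\Big)^2\sin^2\frac{\pi t}{2t_j}. \tag{8}$$
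No factor vanishes on $\mathbb R$, and $\sum_jm_j/t_j^2<\infty$. Hence $0<|v(t)|\le e^{-t^2/2}$ for all real $t$, and $g$ is identifiable. Moreover $h$ is still a standard Gaussian mixture, so the upper bounds of [9] for $h$ and its derivatives apply unchanged.

**5.2. Polynomial functions.** The exponents of Theorems 3.2 and 4.1 cannot be improved.

**Theorem 5.1.** *Let the errors be given by* (7), *and let $f$ be a polynomial of degree $\ell\ge1$.*

(i) *For all $r\ge0$ and $y_0\in\mathbb R$, we have $R_n(f,y_0;r)=n^{-\alpha(\ell,r)+o(1)}$.*

(ii) *For all $r\ge2\ell$ and $2\le p\le\infty$, we have $R_{n,p}(f;r)=n^{-\alpha_p(\ell,r)+o(1)}$.*

**5.3. Other functions.** For functions that are not polynomials, no moment bound gives a polynomial rate.

**Theorem 5.2.** *Let the errors be given by* (7), *and let $r\ge0$ and $\sigma>0$.*

(i) *If $f$ is a nonconstant real trigonometric polynomial, then $n^\sigma R_n(f,y_0;r)\to\infty$ for every $y_0$.*

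(ii) *Let $f$ be measurable, with $|f(x)|\le C(1+|x|)^\nu$ for some integer $\nu\ge0$. If $f$ is not almost everywhere equal to a polynomial, then $n^\sigma R_{n,p}(f;r)\to\infty$ for $2\le p\le\infty$.*

Combining this with Theorem 4.1, and with Proposition 4.1 for constant $f$, we obtain a characterization.

**Corollary 5.1.** *Let $f$ be measurable and of polynomial growth, and let $2\le p\le\infty$. There is an $r$ such that $R_{n,p}(f;r)$ has a polynomial rate for every error density satisfying* [E1] *if and only if $f$ is almost everywhere a polynomial.*

## 6. Proofs of the Pointwise Results of Section 3

All our lower bounds use Le Cam's two-point method. Suppose that two admissible densities $g_\pm$ give observation densities $h_\pm$ with
$$\int\frac{(h_+-h_-)^2}{h_++h_-}\le\frac1n. \tag{9}$$
Then $\int\sqrt{h_+h_-}\ge1-1/(2n)$, so the two laws of the sample have Hellinger affinity at least $1/2$. The minimum of their densities therefore has integral at least $1/8$ [17, Lemma 2.3]. By the triangle inequality, the minimax risk is at least $1/16$ of the distance between the two values of the functional. This holds for both the pointwise and the $\mathbb L_p(\mathbb R)$ loss.

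**6.1. Proof of Theorem 3.1.** Write $\psi=\psi_{y_0}$, $w=\psi^\star$ and $R_n=R_n(f,y_0;0)$. We have
$$\Gamma_f(y_0)=\frac1{2\pi}\int e^{-ity_0}g^\star(t)w(t)\,dt,\qquad|g^\star|\le1,\qquad\mathbb E|\widehat\varphi_n(t)-g^\star(t)v(t)|^2\le\delta^2 .$$
Minkowski's inequality gives the upper bound. For the lower bound we translate $g$, so that the functional becomes $(g*\psi)(0)$.

*Step 1: a bound from one interval of frequencies.* Let $I=[t_0-\rho,t_0+\rho]$ with $0<\rho\le\min(1,|t_0|)$. Put
$$\Lambda(t)=(1-|t-t_0|/\rho)_+,\qquad V=\|v\|_I+\rho\|v'\|_I .$$
We claim that, with $c$ independent of $I$,
$$R_n\ge c\,\Big|\int\Lambda w\Big|\,\min(1,\delta/V). \tag{10}$$

Define
$$\mu(x)=e^{-it_0x}\,\frac{1-\cos\rho x}{\pi\rho x^2},\qquad g_0(x)=\frac\rho{\pi(1+\rho^2x^2)} .$$
Then $\mu^\star=\Lambda$, $\int\mu=\Lambda(0)=0$ and $|\mu|\le3g_0$. So $g_\pm=g_0\pm\operatorname{Re}(z\mu)$ are densities for every complex $z$ with $|z|\le1/3$.

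Since $\rho\le1$, we have $g_0(y-x)\ge g_0(y)/(2+2x^2)$, and hence $g_0*f_\varepsilon\ge cg_0$. By Plancherel's formula, the left side of (9) is at most
$$\frac{C|z|^2}\rho\int(1+\rho^2y^2)\,|\mu*f_\varepsilon(y)|^2dy\le\frac{C|z|^2}\rho\big(\|\Lambda v\|_2^2+\rho^2\|(\Lambda v)'\|_2^2\big)\le C|z|^2V^2 .$$
The two values of the functional differ by $\pi^{-1}\operatorname{Re}(z\int\Lambda w)$. Taking $|z|=c\min(1,\delta/V)$, with a suitable argument, proves (10).

Since $w$ is continuous and not identically zero, $\int\Lambda w\ne0$ for some fixed interval $I$. Thus (10) also gives $R_n\ge c\delta$.

*Step 2: choice of the interval.* Apply Lemma 2.2 with $K=1$ to $v$ and $w$, with a common pair $(B,Z)=(B_n,Z_n)$. For $t_0\notin Z$ take $\rho=d(t_0)/(10B)$. This is allowed because $0\in Z$.

On $I$ we have $d\ge d(t_0)/2$. For $F=v$ or $F=w$, inequality (6) gives
$$\rho\|F'\|_I\le\tfrac15\big(\|F\|_I+n^{-1}\big)\le\tfrac15\big(|F(t_0)|+\rho\|F'\|_I+n^{-1}\big),$$
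so that $\rho\|F'\|_I\le\frac14(|F(t_0)|+n^{-1})$. It follows that
$$V\le4\max(|v(t_0)|,\delta),\qquad\Big|\int\Lambda w\Big|\ge\frac\rho2\big(|w(t_0)|-n^{-1}\big).$$
Now (10) yields
$$|w(t_0)|\min\Big\{1,\frac\delta{|v(t_0)|}\Big\}\le\frac{CB\,R_n}{d(t_0)}+\frac1n . \tag{11}$$

*Step 3: integration.* On the set $\{|t|\le B,\ d(t)\ge1/n\}$, the integral of $1/d$ is at most $2B(1+\log n)$. We integrate (11) over this set. The set $\{d<1/n\}$ has measure at most $2B/n$, and $\int_{|t|>B}|w|\le\pi/n$ by (5). Therefore
$$\Delta_n\le CB^2(\log n)R_n+CB/n\le CB^2(\log n)R_n,$$
where we used $R_n\ge c\delta$.

Under [E2], formulae (3) and (4) and Cauchy's estimates show that $w$ has the same property as $v$ in a narrower strip. Then $B=O(\log^2n)$, which proves the last assertion. □

**6.2. Proof of Theorem 3.2.** Apply Proposition 4.1, proved in Section 7.1, with $q=0$ and $p=\infty$. The functions $H_{0,k}$ and $\widehat H_{0,k}$ are continuous, so the bound holds at $y_0$. Up to the factor $CB_n^{k+1}\log n$, it equals $\delta$ for $k=0$ and $\delta^{(r+1)/(r+k)}$ for $k\ge1$. The term $k=\ell$ is the largest. The first identity in (2) completes the proof. □

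## 7. Proofs of the Results of Sections 4 and 5

**7.1. Proofs of Proposition 4.1 and Theorem 4.1.** Let $B=B_n$ and $d$ be given by Lemma 2.2 for $v$. Since $1/n\le\delta$, inequality (6) gives $\Omega\,d\le B$ on $\mathbb R$.

Put $\xi=\widehat\varphi_n-uv$. As $r\ge2q$, we have $|u^{(j)}(t)|\le C$ and $\mathbb E|\xi^{(j)}(t)|^2\le C\delta^2$ for $j\le q$. We shall prove that, for all $t$,
$$e(t):=\mathbb E^{1/2}\big|(\widehat u_q-u^{(q)})(t)\,v^{(k)}(t)\big|^2\le C\delta\Big(\frac B{d(t)+\rho}\Big)^{q+k}. \tag{12}$$

*Step 1: regular cells.* Suppose first that $|v(t)|\ge\delta$. At $t$ we then have $|v^{(j)}|\le2\Omega^j|v|$ for $j\le K$, and hence $|(1/v)^{(j)}|\le C\Omega^j/|v|$. Since $\widehat u_q-u^{(q)}=(\xi/v)^{(q)}$, Leibniz's rule gives
$$e(t)\le C\delta\,\Omega(t)^{q+k}.$$
If $|v(t)|<\delta$, then $\widehat u_q(t)=0$ and $|v^{(k)}(t)|\le2\delta\,\Omega(t)^k$, so the same bound holds. On a regular cell $\Omega\,(d+\rho)\le B+1$, and (12) follows.

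*Step 2: singular cells.* Let $I$ be singular, and choose $t'\in I$ with $\Omega(t')>1/\rho$. Then $d(t')\le B\rho$, so $d+\rho\le(B+2)\rho$ on $I$. It therefore suffices to prove that $e\le C\delta\rho^{-q-k}$ on $I$.

For some $j\ge1$ we have $|v(t')|\le\rho^j|v^{(j)}(t')|$, so $\|v\|_I\le C\rho$. Using this when $k=0$, and $\|v^{(k)}\|_I\le C$ when $k\ge1$, we get
$$\rho^r\|v^{(k)}\|_I\le C\rho^{r+\kappa-k}=C\delta\rho^{-k}. \tag{13}$$

Write $\|F\|_{2,I}^2=\rho^{-1}\int_I|F|^2$ and $N=\lceil r\rceil+\kappa$. Complex polynomials $P,Q$ of degree at most $N$ satisfy the classical inequalities
$$\|P^{(j)}\|_I\le C\rho^{-j}\|P\|_I,\qquad\|P\|_I\|Q\|_I\le C\|PQ\|_{2,I}. \tag{14}$$
Both follow by rescaling to $[0,1]$ and compactness of the unit sphere. For the second, note that a product of nonzero polynomials is nonzero.

Let $Q$ be the Taylor polynomial of $v$ at $t'$ of degree $N$. For $j\le k$,
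$$\|v^{(j)}-Q^{(j)}\|_I\le C\rho^{N+1-j}\le C\delta\rho^{1-j}.$$
The first inequality in (14) therefore gives
$$\|v^{(k)}\|_I\le C\rho^{-k}(\|v\|_I+\delta). \tag{15}$$
This settles the case $\|v\|_I<\delta$, where $\widehat u_q=0$.

Suppose now that $\|v\|_I\ge\delta$. Then $\|v-Q\|_I\le C\rho\|v\|_I$, and the second inequality in (14) gives
$$\|P\|_I\|v\|_I\le C\|Pv\|_{2,I}+C\rho\|P\|_I\|v\|_I .$$
For large $n$ the last term can be absorbed into the left side, so
$$\|P\|_I\|v\|_I\le C\|Pv\|_{2,I}\qquad\text{whenever }\deg P\le\lfloor r\rfloor. \tag{16}$$

Let $P_0$ be the Taylor polynomial of $u$ at $t'$ of degree $\lfloor r\rfloor$. The elementary bound $|e^{ix}-\sum_{j\le\lfloor b\rfloor}(ix)^j/j!|\le2|x|^b$, valid for $b\ge0$, and the moment condition give
$$\|u^{(j)}-P_0^{(j)}\|_I\le C\rho^{r-j},\qquad j\le q .$$
The function $v(\widehat P-P_0)$ is the orthogonal projection of $\xi+v(u-P_0)$ onto the subspace $\{vP:\deg P\le\lfloor r\rfloor\}$ of $\mathbb L_2(I)$. By (16),
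$$\|\widehat P-P_0\|_I\le C\big(\|\xi\|_{2,I}/\|v\|_I+\rho^r\big).$$
Differentiating by means of (14), and using $\mathbb E\|\xi\|_{2,I}^2\le\delta^2$, we obtain on $I$
$$e\le C\rho^{-q}\,\|v^{(k)}\|_I\Big(\frac\delta{\|v\|_I}+\rho^r\Big)\le C\delta\rho^{-q-k}.$$
The last inequality uses (15) and (13). This proves (12).

*Step 3: integration.* Let $p'\in[1,2]$ be conjugate to $p$. The Hausdorff–Young and Minkowski inequalities give
$$\mathbb E^{1/2}\|\widehat H_{q,k}-H_{q,k}\|_p^2\le C\|e\|_{p'} .$$
For $|t|\ge B+1$, (5) shows that $\widehat u_q(t)=0$ and $e(t)\le Cn^{-1}(1+t^2)^{-1}$. On the remaining interval we use (12). If $q+k=0$, this interval contributes at most $CB\delta$. Otherwise $b=(q+k)p'\ge1$, and
$$\int_{|t|\le B+1}\frac{dt}{(d(t)+\rho)^b}\le2(B+1)+2B\int_0^1\frac{ds}{(s+\rho)^b}\le CB\rho^{1-b}\log n .$$
Since $1/p'=1-1/p$, Proposition 4.1 follows.

For Theorem 4.1, use the second identity in (2) and the proposition with $k=0$ and $0\le q\le\ell$. Here $\rho=\delta^{1/(r+1)}$, and the largest term is $\delta\rho^{1-1/p-\ell}=n^{-\alpha_p(\ell,r)}$. □

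**7.2. Proofs of Theorems 5.1 and 5.2.** The errors are now given by (7), and only the lower bounds remain to be proved. The next lemma describes $v$ near $t_j$.

**Lemma 7.1.** (i) *For every compact set $\mathcal K\subset\mathbb R\setminus\{0\}$ and all large $j$, we have $|v(t)|\ge e^{-t^2/2-2j^2}$ for $t\in t_j+\mathcal K$.*

(ii) *Fix $m\ge1$. For large $j\in J_m$, we have $|v^{(k)}(t_j)|\le C/L_j$ for $k<m$, and $|v^{(m)}(t_j)|\ge e^{-Cj^6}$.*

Fix $m\ge1$; constants may now depend on $m$. Let $j$ be the smallest element of $J_m$ with $L_j^{r+m}\ge\sqrt n$, and write $L=L_j$. Since $J_m$ has bounded gaps,
$$L=n^{1/(2r+2m)+o(1)},\qquad e^{j^6}=n^{o(1)}. \tag{17}$$

*Step 1: construction of two densities.* Let $\gamma$ be the density of $E_1-E_2-\dots-E_m$, where the $E_k$ are independent standard exponential variables. Put
$$\mu(x)=L^{-1}\gamma(x/L)e^{-it_jx},\qquad\text{so that}\qquad\mu^\star(t_j+s)=(1-iLs)^{-1}(1+iLs)^{1-m}.$$
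In particular $\omega=\int\mu$ satisfies $|\omega|\le L^{-m}$.

Let $g_0$ be the uniform density on an interval $[-b,b]\subset[-1,1]$, with $b^r\le M/2$ if $r>0$. For $\tau=c_0L^{-r}$ and $z\in\{1,i\}$, define
$$g_\pm=(1-\tau)g_0+\tau|\mu|\pm\tau\operatorname{Re}\big[z(\mu-\omega g_0)\big].$$
If $c_0\le1/2$, these functions are nonnegative and integrate to one. For $r>0$ their $r$th absolute moments are at most $M/2+2c_0\int|x|^r\gamma$. So $g_\pm\in\mathcal G_r$ when $c_0$ is a small constant.

*Step 2: distance between the observation densities.* The poles of $\mu^\star$ cancel against zeros of the characteristic function of $U_j$. Indeed, $e^{ia_jt_j}=-1$ gives
$$\frac{b_j(\pm(t_j+s))}{1\mp iLs}=\frac1{(1+\lambda_j)L}\int_0^{a_j}e^{(\pm is-1/L)x}\,dx .$$
As a function of $t=t_j+s$, this is the Fourier transform of a complex measure on $[-a_j,a_j]$ with total variation at most $1/L$. Multiplying $m$ such factors, we see that the convolution of $\mu$ with the law of $U_j$ is supported in $[-1,1]$ and has total variation at most $L^{-m}$.

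The variable $U-U_j$ is independent of $U_j$ and bounded by $1$. With $\phi$ the standard Gaussian density, we conclude that
$$|h_+-h_-|(y)\le4\tau L^{-m}\max_{|x|\le2}\phi(y-x),\qquad(h_++h_-)(y)\ge\min_{|x|\le2}\phi(y-x).$$
The left side of (9) is thus at most $C\tau^2L^{-2m}\le Cc_0^2/n$, and (9) holds for small $c_0$.

*Step 3: distance between the functionals.* The two functionals differ by $2\tau\operatorname{Re}(zD)$, where
$$D(y)=\int f(x)\,(\mu-\omega g_0)(x)\,f_\varepsilon(y-x)\,dx .$$
Choosing the better of $z=1$ and $z=i$, we get
$$R_n(f,y_0;r)\ge cL^{-r}|D(y_0)|,\qquad R_{n,p}(f;r)\ge cL^{-r}\|D\|_p. \tag{18}$$

Suppose that $m\ge2$. Then $\gamma$ is a Laplace density convolved with a probability measure, so it is Lipschitz. Also $\gamma(0)=2^{1-m}$ and $|\omega|\le L^{-2}$. If $|f(x)|\le C(1+|x|)^\nu$, it follows that
$$\Big|D(y)-\frac{2^{1-m}}LW(y)\Big|\le\frac{C(1+|y|)^{\nu+1}}{L^2}, \tag{19}$$
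where
$$W(y)=\int f(x)e^{-it_jx}f_\varepsilon(y-x)\,dx=e^{-it_jy}\psi_y^\star(t_j).$$
For $m\ge2$, (17)–(19) give the implication
$$|\psi_{y_0}^\star(t_j)|\ge e^{-Cj^6}\quad\Longrightarrow\quad R_n(f,y_0;r)\ge n^{-(r+1)/(2r+2m)-o(1)}. \tag{20}$$

*Step 4: the four cases.*

*Theorem* 5.1(i). If $\ell\ge2$, take $m=\ell$. By Lemma 7.1(ii), the term $k=\ell$ dominates (3) at $t=t_j$. So (20) applies and gives the exponent $\alpha(\ell,r)$.

If $\ell=1$, a parametric bound suffices. The function $f(x)f_\varepsilon(y_0-x)$ is analytic and nonconstant. Hence there are densities $g_1,g_2$ on $[-b,b]$ with different values of $\Gamma_f(y_0)$. The pair $\frac12(g_1+g_2)\pm\frac\delta4(g_1-g_2)$ lies in $\mathcal G_r$ and satisfies (9). Therefore $R_n(f,y_0;r)\ge c\delta$.

*Theorem* 5.1(ii). Take $m=1$ and $\zeta=t_j-i/L$. Then $\mu(x)=L^{-1}e^{-i\zeta x}\mathbf 1_{x>0}$. The function $v$ is entire, and each of its derivatives is bounded in $|\operatorname{Im}z|\le1$. Since $b_j(\zeta)=0$, we have $v(\zeta)=0$. By Lemma 7.1(ii),
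$$|v'(\zeta)|\ge|v'(t_j)|-C/L\ge n^{-o(1)} .$$

Let $y\in[L,2L]$. Because $f_\varepsilon$ has Gaussian tails, removing the indicator and the term $\omega g_0$ changes $D(y)$ by $O(e^{-L})$. Formula (3) holds at the complex point $\zeta$, so
$$D(y)=\frac{e^{-i\zeta y}}L\sum_{k=1}^\ell\frac{i^kf^{(k)}(y)}{k!}v^{(k)}(\zeta)+O(e^{-L}).$$
The term $k=1$ of the sum has modulus at least $L^{\ell-1}n^{-o(1)}$, and the others are $O(L^{\ell-2})$. Also $|e^{-i\zeta y}|\ge e^{-2}$. Thus $\|D\|_p\ge L^{\ell-2+1/p}n^{-o(1)}$. By (18) and (17),
$$R_{n,p}(f;r)\ge L^{-(r+2-\ell-1/p)}\,n^{-o(1)}=n^{-\alpha_p(\ell,r)-o(1)} .$$

*Theorem* 5.2(i). Write $f(x)=\sum_{|k|\le\ell}\beta_ke^{ikx}$ with $\ell\ge1$ and $\beta_\ell\ne0$, and take any $m\ge2$. Consider (4) at $t=t_j$. By Lemma 7.1(i), the term $k=\ell$ has modulus at least $c\,e^{-(t_j-\ell)^2/2-2j^2}$. The other terms are $O(e^{-(t_j-\ell+1)^2/2})$, and they are negligible because $t_j\ge Aj^3$. So (20) applies. It remains to choose $m$ with $(r+1)/(2r+2m)<\sigma$.

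*Theorem* 5.2(ii). A tempered distribution whose Fourier transform is supported in $\{0\}$ is a polynomial. Hence there is $\theta\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int f\theta^\star\ne0$. Take any $m\ge2$ and put
$$\Theta(y)=\int\frac{\theta(s)}{v(t_j+s)}\,e^{i(t_j+s)y}\,ds .$$
All derivatives of $v$ are bounded, and by Lemma 7.1(i) we have $|v(t_j+s)|\ge e^{-Cj^6}$ on the support of $\theta$. Integrating by parts $\nu+3$ times gives
$$|\Theta(y)|\le e^{Cj^6}(1+|y|)^{-\nu-3}.$$

We have $\int\Theta(y)f_\varepsilon(y-x)\,dy=e^{it_jx}\theta^\star(x)$, so $\int\Theta W=\int f\theta^\star$ by Fubini's theorem. By (19),
$$\Big|\int\Theta D\Big|\ge\frac cL-\frac{e^{Cj^6}}{L^2}\ge\frac c{2L} .$$
Hölder's inequality now gives $\|D\|_p\ge L^{-1}n^{-o(1)}$. By (18), $R_{n,p}(f;r)\ge n^{-(r+1)/(2r+2m)-o(1)}$, and again $m$ is arbitrary. □

## 8. Proofs of Technical Lemmas

**Proof of Lemma 2.2.** Suppose that the inequalities in (5) hold for $|t|\ge T$. Suppose also that $[-T,T]$ is covered by $J$ intervals, on each of which some polynomial $P$ of degree at most $N$ satisfies
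$$|F^{(k)}-P^{(k)}|\le1/n,\qquad0\le k\le K .$$
Let $Z_n$ consist of $0$ and the real parts of the roots of those polynomials that are not identically zero.

For such a polynomial, $P^{(k)}(t)/P(t)$ is a sum of at most $N^k$ products of $k$ factors $1/(t-z)$, where $z$ is a root. Each root satisfies $|t-z|\ge d(t)$. Thus $|P^{(k)}|\le(N/d)^k|P|$, which is also true if $P=0$. On $[-T,T]\setminus Z_n$ we obtain
$$|F^{(k)}|\le\Big(\frac Nd\Big)^k\Big(|F|+\frac1n\Big)+\frac1n\le\Big(\frac{N+1}d\Big)^k\Big(|F|+\frac1n\Big).$$
For $|t|\ge T$, (6) follows from $|F^{(k)}(t)|\le1/n$. So the conclusions hold with any integer $B\ge\max(T,JN+1)$.

Let $B_n$ be the least integer for which a suitable set $Z_n$ exists. Given $\sigma>0$, for large $n$ we may take $T=n^\sigma$, intervals of length $n^{-\sigma}$, and Taylor polynomials of degree $N=K+\lceil2/\sigma\rceil$. Hence $B_n=O(n^{2\sigma})$ for every $\sigma>0$.

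In the holomorphic case, Cauchy's estimates allow $T=O(\log n)$, intervals of a fixed small length, and $N=O(\log n)$. This gives $B_n=O(\log^2n)$. □

**Proof of Lemma 5.1.** We choose $t_j\in[Aj^3,2Aj^3]$ inductively so that $\operatorname{dist}(t_j,t_k\mathbb Z)\ge k$ for all $k<j$. For a given $k<j$, the number of multiples of $t_k$ within distance $k$ of this interval is at most
$$\frac{Aj^3+2k}{t_k}+1\le\frac{4j^3}{k^3}.$$
Each of them excludes a set of length $2k$. The total excluded length is at most $8j^3\sum_kk^{-2}<Aj^3$, so a choice exists.

If $k>j$, then $0<t_j\le2t_k$. The distance from $t_j$ to the odd multiples of $t_k$ is therefore $|t_k-t_j|$, which is at least $j$ by the choice of $t_k$. □

**Proof of Lemma 7.1.** Let $v_j$ be the characteristic function of $\varepsilon-U_j$. Then
$$v(t)=b_j(t)\,b_j(-t)^{m_j-1}v_j(t),\qquad|v_j(t)|=e^{-t^2/2}\prod_{k\ne j}|b_k(t)|^{m_k}.$$
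By (8), and since $\sin(\pi x/2)\ge x$ on $[0,1]$,
$$|b_k(t)|\ge t_k^{-1}\operatorname{dist}\big(t,(2\mathbb Z+1)t_k\big). \tag{21}$$

Fix $S\ge1$, let $j$ be large, and let $|t-t_j|\le S$. We split the product over $k\ne j$ into three parts.

- The factors with $k\le S+1$ are bounded below by a positive constant, by (8).
- For $S+1<k\le2j$, Lemma 5.1 and (21) give $|b_k(t)|\ge1/t_k$. These factors contribute at least $\exp(-Cj\log^2j)$.
- For $k>2j$ we have $0<t/t_k\le3j^3/k^3<1/2$. So (21) gives $|b_k(t)|\ge1-t/t_k\ge\exp(-6j^3/k^3)$. These factors contribute at least $\exp(-Cj\log j)$.

Hence $|v_j(t)|\ge e^{-t^2/2-j^2}$ for $|t-t_j|\le S$ and large $j$. For $s\in\mathcal K$ and large $j$, (21) also gives $|b_j(t_j+s)|^{m_j}\ge(|s|/t_j)^{m_j}\ge e^{-j^2}$. This proves (i).

For (ii), the derivatives of $b_j$ and $v_j$ of any fixed order are bounded on $\mathbb R$, uniformly in $j$. Moreover
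$$b_j(\pm t_j)=\frac{1-\lambda_j}{1+\lambda_j}\le\frac1{L_j},\qquad|b_j'(\pm t_j)|=\frac{a_j\lambda_j}{1+\lambda_j}\ge\frac{a_j}3 .$$
In the Leibniz expansion of $v^{(k)}(t_j)$, every term that leaves one of the $m$ factors $b_j$ undifferentiated is $O(1/L_j)$. If $k<m$, all terms are of this kind. If $k=m$, the remaining terms add up to a number of modulus at least $m!\,(a_j/3)^m|v_j(t_j)|\ge e^{-Cj^6}$. Since $L_j=e^{j^7}$, assertion (ii) follows. □
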